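\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Law}{\mathcal{L}}

\title{A Short Proof of Convergence Rate Bounds\\
for Symmetric Langevin Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, with a smaller constant, of the total variation
bound of Roberts and Rosenthal for Langevin diffusions on $\R$ with a
symmetric unimodal target and inward drift at least $b>0$ outside
$[-1,1]$. Their printed hypotheses need two corrections: a factor of two
in the definition of $b$, and an upper limit on the rate. We prove the
corrected statement, and show that it fails if either correction is
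omitted.
\end{abstract}

\noindent{\bf Keywords.} Langevin diffusion; total variation; hitting
time; reflection principle; supermartingale.

\section{Introduction}

Explicit estimates of the time a Markov process needs to approach
equilibrium are of particular value in Markov chain Monte Carlo (see e.g.\
Rosenthal, 1995; Jones and Hobert, 2001). For stochastically ordered
processes on a half-line, Lund et al.\ (1996) obtained such estimates from
the hitting time of the origin. Their method was developed further by
Sarantsev (2016), and adapted to Walsh diffusions by Ichiba and Sarantsev
(2017).

This note concerns the main result of Roberts and Rosenthal (2016,
Proposition~4), henceforth RR, which is a computable bound for symmetric
Langevin diffusions on the whole line. Their proof has two parts. To
control the hitting time of $0$, they dominate the diffusion by a process
whose drift is switched on and off, cut its path into a geometric number
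of pieces, and combine the generating functions of the pieces. To pass to
total variation, they drive two copies by opposite Brownian motions, join
them when they meet, and show that the order of their absolute values is
preserved.

Below, the first part is replaced by one application of It\^o's formula,
and the second by one chain of relations, \eqref{key}, for two
\emph{independent} copies. No auxiliary diffusion, comparison theorem,
pathwise uniqueness or first-passage formula is needed. The resulting
constant is smaller than that of RR, and their bound for the reflected
process follows at once.

The ingredients are classical. An increasing Lyapunov function, used only
until the origin is hit, appears in Lund et al.\ (1996) and Sarantsev
(2016, Definition~6), in both cases together with an ordered coupling.
Running independent copies until they meet is Doeblin's idea (see
Lindvall, 1992), which we combine with the reflection principle. The plan
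of bounding the distance by the hitting time from the outer starting
point is that of RR.

The statement printed in RR is false as it stands. We prove it with two
corrections, both of which are tacitly used in their argument.
Section~\ref{sec-ass} describes them, and Section~\ref{sec-counter}, which
is not part of the proof, gives the counterexamples. All references to RR
are to the arXiv version of November 2016; we have not checked whether
later versions make these corrections.

\section{Assumptions and Hitting Times}\label{sec-ass}

Let $\pi$ be a positive $C^1$ probability density on $\R$. Its Langevin
diffusion is
$$
dX_t=\mu(X_t)\,dt+dW_t,\qquad \mu=\tfrac12(\log\pi)',
$$
where $W$ is a standard Brownian motion. We assume:

\begin{itemize}
\item[\bf(A1)] $\pi$ is even, $\mu\le0$ on $[0,\infty)$, and $\mu\le-b$ on
$[1,\infty)$, where $b>0$.
\end{itemize}

Since the drift is continuous and points inwards, the equation has a
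non-explosive weak solution, unique in law. It is a continuous strong
Markov process with stationary density $\pi$ (see Karatzas and Shreve,
1991, Section~5.5; Kallenberg, 2002, Chapter~23). Since $\mu$ is odd, $-X$
is a copy of the same diffusion. A subscript on $\PP$, $\E$ or the law
$\Law$ gives the starting state. We write
$\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$, with $A$ ranging over Borel sets,
and $H=\inf\{t\ge0:X_t=0\}$.

For a rate $s$ with $1<s\le e^{b^2/2}$, put
$$
\omega=\sqrt{2\log s},\qquad
\alpha=b-\sqrt{b^2-\omega^2},\qquad
c=\cos\omega-\frac{\alpha}{\omega}\sin\omega .
$$
Note that $\alpha^2/2+\log s=b\alpha$. Our condition on the rate is:

\begin{itemize}
\item[\bf(A2)] $1<s\le e^{b^2/2}$, \ $\omega\le3/2$, \ and \ $c>0$.
\end{itemize}

\begin{lemma}\label{hit}
Under (A1) and (A2), for all $x\in\R$,
$$
\E_x(s^H)\ \le\ C(x):=c^{-1}e^{\alpha(\max(1,|x|)-1)}.
$$
Hence, by Markov's inequality, $\PP_x(H\ge t)\le s^{-t}C(x)$ for all
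$t>0$.
\end{lemma}

The proof is in Section~\ref{sec-proof}.

\paragraph{Comparison with RR.}
The condition on the rate in RR is
\begin{equation}\label{RRrate}
1<s<e^{b^2/2},\qquad 1<e^{\alpha}/\cos\omega<2,
\end{equation}
and their constant, with the misprint $\sqrt{b-2\log s}$ read as
$\sqrt{b^2-2\log s}$, is
$$
B(y,s,b)=\frac{e^{\alpha(y-1)}}{2\cos\omega-e^\alpha},\qquad y\ge1 .
$$
Because $\sin\omega\le\omega$ and $e^\alpha>\alpha+\cos\omega$, condition
\eqref{RRrate} gives
\begin{equation}\label{compare}
c\ \ge\ \cos\omega-\alpha\ >\ 2\cos\omega-e^\alpha\ >\ 0 .
\end{equation}
The two corrections are as follows.

\begin{itemize}
\item[(a)] RR assume $(\log\pi)'\le-b$ on $[1,\infty)$, which gives only
$\mu\le-b/2$. Their proof compares with the drift $-b$, and so uses (A1)
as stated here. Every density that they allow satisfies our (A1), with
their $b$ halved.
\item[(b)] Condition \eqref{RRrate} also admits values of $\omega$ on the
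later positive arches of the cosine, where the Brownian exit time formula
used by RR is not valid. The restriction $\omega\le3/2$ removes exactly
those values.
\end{itemize}

\section{Convergence Bounds: Two Starting States}

The idea is that a path which has visited $0$ has forgotten its initial
sign. For such paths it is therefore enough that two copies meet in
\emph{absolute value}, and continuity forces them to do so.

\begin{proposition}\label{two}
Under (A1), if $|z|\le|y|$ and $t>0$, then
$$
\|\Law_y(X_t)-\Law_z(X_t)\|\ \le\ \PP_y(H>t).
$$
\end{proposition}

\begin{proof}
Fix a Borel set $A$, and for $r\ge0$ let
$$
p_r(x)=\PP_x(X_r\in A),\qquad q_r(x)=\PP_x(X_r\in A,\ H\le r).
$$
By the strong Markov property, $q_r(x)=\E_x[\,p_{r-H}(0);\,H\le r\,]$.
The law of $H$ is the same from $x$ as from $-x$, so $q_r$ is an even
function.

Let $Y$ and $Z$ be independent copies of the diffusion, started at $y$ and
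$z$, and let $\tau=\inf\{r\ge0:|Y_r|=|Z_r|\}$. By the intermediate value
theorem, $Y$ cannot hit $0$ strictly before $\tau$. Given either path,
$\tau$ is a stopping time for the other. The strong Markov property of
$Y$, then evenness, then $q\le p$ and the strong Markov property of $Z$,
give
\begin{equation}\label{key}
q_t(y)\ =\ \E[\,q_{t-\tau}(Y_\tau);\,\tau\le t\,]
\ =\ \E[\,q_{t-\tau}(Z_\tau);\,\tau\le t\,]\ \le\ p_t(z).
\end{equation}
Hence $p_t(y)-p_t(z)\le p_t(y)-q_t(y)\le\PP_y(H>t)$. Replacing $A$ by its
complement gives the same bound for $p_t(z)-p_t(y)$.
\end{proof}

\section{Convergence Bounds: Distance to Stationarity}

Averaging over the second starting state gives the main result.

\begin{theorem}\label{main}
Under (A1) and (A2), for all $y\in\R$ and $t>0$,
\begin{equation}\label{new}
\|\Law_y(X_t)-\pi\|\ \le\
s^{-t}\int_\R C\big(\max(|y|,|z|)\big)\,\pi(z)\,dz .
\end{equation}
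In particular, if (A1) holds and $s$ satisfies \eqref{RRrate} with
$\omega\le3/2$, then for all $y\ge1$ and $t>0$,
\begin{equation}\label{RRbound}
\|\Law_y(X_t)-\pi\|\ \le\ 2\,\pi[0,y]\,s^{-t}B(y,s,b)
+2\int_y^\infty\pi(z)\,s^{-t}B(z,s,b)\,dz .
\end{equation}
Under the same respective hypotheses, both bounds hold for the distance
between $\Law_y(|X_t|)$ and the folded density
$2\pi\mathbf{1}_{[0,\infty)}$.
\end{theorem}

\begin{proof}
Stationarity says that $\pi=\int\Law_z(X_t)\,\pi(z)\,dz$. So by
Proposition~\ref{two},
$$
\|\Law_y(X_t)-\pi\|
\ \le\ \int\|\Law_y(X_t)-\Law_z(X_t)\|\,\pi(z)\,dz
\ \le\ \int\PP_{\max(|y|,|z|)}(H>t)\,\pi(z)\,dz,
$$
and Lemma~\ref{hit} gives \eqref{new}. Under the hypotheses of
\eqref{RRbound}, inequality \eqref{compare} shows that (A2) holds and that
$C(x)<B(x,s,b)$ for $x\ge1$. Splitting the integral in \eqref{new} at
$|z|=y$ then gives \eqref{RRbound}. Finally, applying the map
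$x\mapsto|x|$ cannot increase total variation distance.
\end{proof}

\paragraph{Numerical Example.}
If $\pi(x)\propto e^{-|x|^\beta}$ with $\beta>1$, then (A1) holds with
$b=\beta/2$. For $\beta=y=2$ and $s=1.4$ we have $\alpha\approx0.428$ and
$c\approx0.300$. The right side of \eqref{new} is at most
$5.2\times1.4^{-t}$, which is below $0.01$ for $t\ge19$. This confirms the
time $20$ announced by RR. For $\beta=1.1$, $y=10$ and $s=1.15$, it is at
most $75\times1.15^{-t}$, which is below $0.01$ for $t\ge64$. (The time
$34$ given by RR for this case was computed with the uncorrected value
$b=\beta$, and we do not claim it.)

\section{Proof of Lemma~\ref{hit}}\label{sec-proof}

By symmetry we may start from $x\ge0$. Define
$$
V(u)=\begin{cases}
\cos\big(\omega(1-u)\big)-\dfrac{\alpha}{\omega}\sin\big(\omega(1-u)\big),
& u\le1,\\[2mm]
e^{\alpha(u-1)}, & u\ge1 .
\end{cases}
$$
Both pieces have value $1$ and slope $\alpha$ at $u=1$. On $[0,1]$,
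$$
V'(u)=\omega\sin\big(\omega(1-u)\big)+\alpha\cos\big(\omega(1-u)\big)\ge0,
$$
because $\omega\le3/2$. So $V'\ge0$ and $V\ge V(0)=c>0$ on all of
$[0,\infty)$. Using $\log s=\omega^2/2=b\alpha-\alpha^2/2$ and then (A1),
$$
\tfrac12V''+\mu V'+(\log s)V\ =\
\left\{\begin{array}{ll}
\mu V' & \text{on }(0,1)\\
(\mu+b)V' & \text{on }(1,\infty)
\end{array}\right\}\ \le\ 0 .
$$
It\^o's formula holds for $C^1$ functions whose derivative is locally
absolutely continuous (Karatzas and Shreve, 1991, Section~3.7), and so
applies to $V$. It shows that $s^{t\wedge H}V(X_{t\wedge H})$ is a local
supermartingale. Being positive, it is a supermartingale by Fatou's lemma.
Therefore
$$
c\,\E_x(s^{t\wedge H})\ \le\ \E_x\big[s^{t\wedge H}V(X_{t\wedge H})\big]
\ \le\ V(x)\ \le\ V(\max(1,x))\ =\ c\,C(x),
$$
and the lemma follows on letting $t\to\infty$. \qed

\section{Necessity of the Two Corrections}\label{sec-counter}

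Suppose that \eqref{RRrate} holds and that $(\log\pi)'\le-b$ on
$[1,\infty)$. Then $\alpha<b$, so $\int_1^\infty e^{\alpha z}\pi(z)\,dz$
is finite. The right side of \eqref{RRbound} is therefore at most
\begin{equation}\label{crude}
K\,e^{\alpha y}s^{-t},
\end{equation}
with $K<\infty$ independent of $y\ge1$ and $t$. In each example below, the
distance to stationarity violates \eqref{crude} whatever the value of $K$.

\paragraph{(a) The factor of two.}
Take any $b>0$ and any $s$ satisfying \eqref{RRrate}; all $s>1$ close
enough to $1$ do so. Let $\pi$ be the even density with
$(\log\pi)'(x)=-b\min(x,1)$ for $x\ge0$. It satisfies the printed
hypotheses of RR, and $\mu\ge-b/2$ everywhere. Since
$(\log s)/\alpha=b-\alpha/2>b/2$, we can choose $v$ with
$b/2<v<(\log s)/\alpha$. Start from $y=vt$ and let $t\to\infty$. Then
\eqref{crude} tends to $0$. But $X_t\ge(v-b/2)t+W_t$, so
$$
\|\Law_y(X_t)-\pi\|\ \ge\ \PP_y(X_t\ge0)-\tfrac12\ \longrightarrow\
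\tfrac12 .
$$
Thus, with the printed definition of $b$, the bound \eqref{RRbound} has a
counterexample for every admissible pair $(b,s)$.

\paragraph{(b) The restriction on $\omega$.}
Take any $(b,s)$ satisfying \eqref{RRrate} with $\omega>3/2$, for instance
$b=100$ and $s=e^{20}$. Since \eqref{RRrate} forces $\cos\omega>1/2$, we
have $\omega>5$, and so $\log s>12$. Let $\pi$ satisfy (A1) and be
constant on $[-2/3,2/3]$, and let $y=1$. By symmetry after time $H$,
$$
\|\Law_1(X_t)-\pi\|\ \ge\ \PP_1(X_t\ge0)-\tfrac12\ \ge\
\tfrac12\,\PP_1(H>t).
$$
To reach $0$ the process must first visit $1/3$, after which it is a
Brownian motion until it leaves $(0,2/3)$. Hence $\PP_1(H>t)\ge\PP(T>t)$,
where $T$ is the exit time of $W$ from $(-1/3,1/3)$. Let
$\theta=3\arccos0=4.71\ldots$. Stopping the martingale
$e^{\theta^2r/2}\cos(\theta W_r)$ at $t\wedge T$ gives
$\PP(T>t)\ge e^{-\theta^2t/2}\ge e^{-12t}$. The distance is thus at least
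$\frac12e^{-12t}$, which exceeds \eqref{crude} for large $t$. So, even
under (A1), the bound \eqref{RRbound} has a counterexample for every pair
$(b,s)$ that the restriction $\omega\le3/2$ removes from \eqref{RRrate}.

\section*{References}
\frenchspacing
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

T. Ichiba and A. Sarantsev (2017), Convergence and stationary
distributions for Walsh diffusions. arXiv:1706.07127.

G.L. Jones and J.P. Hobert (2001), Honest exploration of intractable
probability distributions via Markov chain Monte Carlo. Statistical
Science {\bf 16}, 312--334.

O. Kallenberg (2002), Foundations of Modern Probability, 2nd ed. Springer,
New York.

I. Karatzas and S.E. Shreve (1991), Brownian Motion and Stochastic
Calculus, 2nd ed. Springer, New York.

T. Lindvall (1992), Lectures on the Coupling Method. Wiley, New York.

R.B. Lund, S.P. Meyn and R.L. Tweedie (1996), Computable exponential
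convergence rates for stochastically ordered Markov processes. Ann. Appl.
Prob. {\bf 6}, 218--237.

G.O. Roberts and J.S. Rosenthal (2016), Hitting time and convergence rate
bounds for symmetric Langevin diffusions. arXiv:1611.03141.

J.S. Rosenthal (1995), Minorization conditions and convergence rates for
Markov chain Monte Carlo. J. Amer. Stat. Assoc. {\bf 90}, 558--566.

A. Sarantsev (2016), Explicit rates of exponential convergence for
reflected jump-diffusions on the half-line. arXiv:1509.01783.

\end{document}
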